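# Sharp Limits of Rankability Testing under Adaptive Pairing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tournaments, educational assessments and model leaderboards often choose each pair in light of earlier outcomes. The SigRank test of Luo and Liu (2026) conditions on the comparison graph, and its guarantee does not cover such data. We determine how much any rankability test must lose if it is to be valid under every pairing schedule. Consider $n$ objects with bounded scores, a fixed smooth monotone link, and at most $m$ binary comparisons, where $n\to\infty$, $m/n\to\infty$ and $\log m=n^{o(1)}$. The detection boundary for the signal energy is $n\log\min\{m/n,n\}$, including the leading constant. If no pair may meet twice, it is $n\log\min\{m/n,n^{2/3}\}$. Both boundaries are attained by tests that do not know the link. Below either boundary, a scheduler that knows suitably drawn random scores can give the whole record exactly the law of a fair-coin record. For the identity link with rematches allowed, a public rule based only on past outcomes does so up to vanishing total variation. Finally, the largest Hodge projection energy that a schedule can extract from fair coins is asymptotically $n\log\min\{m/n,n^2\}$.

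*Keywords: Pairwise ranking, Adaptive design, Minimax testing, Hodge projection*

## 1 Introduction

In many comparison studies, the graph is itself a product of the outcomes. Swiss tournaments pair players with similar records, adaptive comparative judgement pairs essays of similar estimated quality, and Chatbot Arena describes an active rule for sampling models (Chiang et al. 2024). We ask how strong a ranking must be before it can be told apart from chance when the analyst does not control the pairing.

For a fixed graph, Luo and Liu (2026) test rankability with SigRank. They project the observed flow onto score differences, as in HodgeRank (Jiang et al. 2011), and calibrate the projection energy by flipping signs. Their Theorem 2.4 gives exact validity when the signs are independent and fair given the graph. Their Theorem 3.2 gives power tending to one when the signal energy is of order $m$ and $m/n\to\infty$. They note that the theory treats the graph as fixed. Our results show how far these two guarantees can be extended together once that restriction is removed.

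The practical difficulty is well documented. Bramley (2015) and Bramley and Vitello (2019) found that adaptive pairing inflates reported reliability. Hamilton and Tawn (2024) showed that it biases Bradley–Terry estimates and explained that the graph is no longer ancillary. Those studies concern particular estimators and schedules. The minimax tests of Rastogi et al. (2022) and Makur and Singh (2025) address other null hypotheses, for designs that do not react to outcomes.

The closest theory concerns regression with adaptive covariates. Self-normalized bounds (Lai and Wei 1982; Abbasi-Yadkori et al. 2011) control the projection energy by a log-determinant, which here is at most about $n\log(m/n)$. Lattimore (2023) proved in continuous time that such bounds cannot be improved in general. Chen et al. (2026) showed that the unregularized energy can even grow linearly in dimension two. These lower bounds use covariates drawn from a continuum and concern least-squares statistics. We borrow the device of keeping each covariate nearly orthogonal to the current fit. Here, however, only $\binom n2$ covariates are available, and we seek a bound for all tests.

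Our main contribution is a set of three sharp thresholds, under the assumptions in the abstract. Each equals $n\log(m/n)$ up to a critical budget and then stops growing.

| Quantity | Critical budget $m$ | Level beyond it |
|---|---|---|
| Detection boundary without rematches | $n^{5/3}$ | $\tfrac23 n\log n$ |
| Detection boundary with rematches | $n^{2}$ | $n\log n$ |
| Largest Hodge energy from fair coins | $n^{3}$ | $2n\log n$ |

To our knowledge, these thresholds are new. For comparison, with the identity link SigRank detects every signal energy much larger than $n$ on every fixed graph. Adaptive pairing therefore costs an unbounded factor relative to the worst fixed design, whatever test is used.

Section 2 sets out the model, a sequential calibration and two examples. Section 3 states the thresholds, and Section 4 discusses their scope. Supplementary Sections S1–S4 contain the proofs.

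## 2 Rankability under adaptive pairing

The hypotheses are as follows.

- $H_0$: Each outcome is a fair coin given the past and the chosen pair. The schedule is arbitrary.
- $H_1$: Outcomes follow fixed score differences, and the comparisons actually made carry a large total signal. The schedule is again arbitrary.

### 2.1 Schedules and signal energy

At each time $t\le m$, a *schedule* either stops or chooses distinct objects $i_t,j_t$. It may use earlier outcomes and private randomness. Given everything earlier, including the chosen pair, the outcome $y_t\in\{-1,1\}$ has mean
$$
\mu_t=\mu_{i_tj_t},\qquad \mu_{ij}=\varphi(\theta_i-\theta_j),\qquad \theta\in[0,1]^n .
$$
The link $\varphi:[-1,1]\to[-1,1]$ is fixed, odd, nondecreasing and $C^3$, with $\varphi'(0)>0$. The identity link gives the binary case of the signal-plus-noise model of Luo and Liu. The links $\tanh(ax/2)$ and $2\Phi(ax)-1$ give the Bradley–Terry and Thurstone models with any fixed dynamic range $a>0$.

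A test sees the *record*, which is the ordered list of pairs and outcomes. The *signal energy* is $S=\sum_t\mu_t^2$. Since $S$ is random, we measure the risk at energy $s$ by
$$
\beta(s)=\inf_{\text{tests}}\ \sup_{\theta,\ \text{schedule}}\ \mathbb P\{S\ge s\text{ and the test does not reject}\}.
$$
The infimum is over randomized tests with a fixed level $\alpha\in(0,1)$ under every schedule. Like a fixed graph in a worst-case analysis, the schedule in the supremum may be tailored to $\theta$. Define $\beta^\circ(s)$ in the same way, allowing under both hypotheses only schedules that use each pair at most once.

### 2.2 Sequential calibration of the Hodge energy

Let $B_t$ be the incidence matrix of the first $t$ comparisons, with one unit-weight edge per comparison. The Hodge projection energy is
$$
Q_t=\max_{\vartheta\in\mathbb R^n}\big\{2\langle y_{1:t},B_t\vartheta\rangle-\|B_t\vartheta\|^2\big\},
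$$
and the SigRank statistic is $Q_t/t$. We omit the subscript at the final time.

Under sign flips the mean energy is $\operatorname{rank}B<n$. By Markov's inequality, the exact SigRank $p$-value is at most $n/Q$. For the identity link, taking $\vartheta=\theta$ gives
$$
Q\ge S+2\sum_t\mu_t(y_t-\mu_t). \tag{1}
$$
On a fixed graph the last sum is $O_p(\sqrt S)$. Thus SigRank has power tending to one whenever $S/n\to\infty$.

For adaptive schedules, let $h_t=\{B_t(B_t^\top B_t)^\dagger B_t^\top\}_{tt}$ be the leverage of comparison $t$ at the time it is made, and let $H_t=h_1+\dots+h_t$. The following is a version of the classical self-normalized bound for graphs.

**Proposition 2.1 (Sequential validity).** Under $H_0$, for every schedule and every $u>0$,
$$
\mathbb P\{Q_t\ge H_t+2u\text{ for some }t\}\le e^{-u}.
$$
If $m\ge n$, then $H_t\le n\log(m/n)+2n$ for all $t\le m$.

### 2.3 Illustrative examples

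**Example 2.2 (Fair coins that look rankable).** Divide $n=4k$ objects into groups of four. Each group makes two disjoint comparisons, after which the winners meet and the losers meet. The resulting four-cycle has projection energy $4-c^2/4$, where $c$ is its circulation. The first two outcomes always cancel in $c$. The mean energy per group is therefore $7/2$ under $H_0$, but $3$ under sign flips. By the law of large numbers, SigRank rejects with probability tending to one. Joining the groups by $k-1$ bridges adds the same constant to both energies.

**Example 2.3 (A real difference that looks fair).** Suppose that $\mu_{12}=\pm a$ with probabilities $(1\pm\rho)/2$, where $a>0$ and $|\rho|<1$. A scheduler compares the pair with probability $(1\mp\rho)/2$. Given that the comparison occurs, both signs are equally likely. The outcome is exactly fair, although it carries energy $a^2$.

The decision in Example 2.3 reveals something about the scores, and this limits how long the device can be repeated. Our lower bound repeats it with decisions that reveal much less than the outcomes do.

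## 3 Statistical properties

Throughout this section and its proofs, assume
$$
n\to\infty,\qquad m/n\to\infty,\qquad \log m=n^{o(1)}. \tag{2}
$$
The last condition allows every polynomial budget. Write
$$
s_\gamma=n\log\min\{m/n,\ n^\gamma\}.
$$

### 3.1 Detection boundaries

**Theorem 3.1 (Sharp boundaries).** Assume (2), and fix a link as in Section 2.1 and $\varepsilon\in(0,1)$.

1. With rematches allowed, $\beta\{(1-\varepsilon)s_1\}\to1-\alpha$ and $\beta\{(1+\varepsilon)s_1\}\to0$.
2. Without rematches, $\beta^\circ\{(1-\varepsilon)s_{2/3}\}\to1-\alpha$ and $\beta^\circ\{(1+\varepsilon)s_{2/3}\}\to0$.

In each case the upper bound is attained by a test that depends only on $n$, $m$ and $\alpha$.

A test that ignores the data has risk at most $1-\alpha$. Below the boundary, no test improves on this asymptotically, even with knowledge of the link. Since $s_1=o(m)$, energy proportional to $m$ remains detectable.

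The proof explains the exponents. Locating every score to within $1/J$ costs a test about $2n\log J$ units of energy, and leaves about $n^2/J$ pairs unresolved. Without rematches, those pairs carry energy of order at most $n^2/J^3$, which is negligible at $J=n^{1/3}$. With rematches they can carry more. Once $J$ slightly exceeds $n^{1/2}$, however, a substantial amount can be detected from agreement among repeated outcomes.

### 3.2 Concealment

The lower bounds follow from a stronger statement.

**Theorem 3.2 (Concealed rankings).** Assume (2).

1. For each link as in Section 2.1, there is a distribution on pairs $(\theta,\text{schedule})$ under which $S/s_1\to1$ in probability, while the record has exactly the law of a record generated under $H_0$.
2. The same holds for schedules without rematches, with $s_{2/3}$ in place of $s_1$.
3. For the identity link with rematches allowed, there are a prior on $\theta$ and a single schedule, using only past outcomes and public randomness, such that $S/s_1\to1$ in probability. The total variation distance between its record under the prior and its record under $H_0$ tends to zero.

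The schedules sort the objects by posterior mean score and pair near neighbors. Part 3 shows that, for the identity link, neither publishing the rule nor denying it access to the true scores lowers the boundary.

### 3.3 Spurious Hodge energy

**Theorem 3.3 (Largest null energy).** Assume (2) and $H_0$, with rematches allowed. For every $\varepsilon>0$,
$$
\sup_{\text{schedule}}\mathbb P\{\max_tQ_t\ge(1+\varepsilon)s_2\}\to0 .
$$
There are schedules, determined by past outcomes alone, for which $Q/s_2\to1$ in probability.

The bound $n\log(m/n)$ thus has the correct constant up to $m=n^3$. Beyond that budget the energy saturates at about $2\log n!$. For $m\ge n^3$, a valid critical value for $Q$ that depends only on $n$ and $m$ must be asymptotically at least twice the detection boundary. For smaller budgets the Hodge statistic itself is optimal.

**Corollary 3.4.** Assume (2), the identity link and $m\le n^2$. The test that rejects when $Q_t\ge H_t+2\log(1/\alpha)$ for some $t$ has level $\alpha$ and attains the boundary $s_1$.

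## 4 Discussion

Validity under arbitrary pairing has an unavoidable cost, and Theorem 3.1 gives it to first order. Not knowing the link adds nothing to this cost. Forbidding rematches reduces it by one third when $m\ge n^2$.

These are worst-case results, and they do not show that any particular platform conceals or manufactures a ranking. They assume (2), and the detection boundaries also assume bounded scores. For nonlinear links, and in the case without rematches, our concealing schedules use the true scores. We have not determined whether a public rule reaches the same boundaries there. The tests for Theorem 3.1 average exponentially many martingales, so we claim computational efficiency only for the test in Corollary 3.4.

---

# Supplementary materials

Constants $C$ depend only on the link. All $o(\cdot)$ and $O_p(\cdot)$ terms are uniform over scores and schedules. We use Ville's (1939) inequality: a nonnegative supermartingale started at one ever reaches $a$ with probability at most $1/a$.

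## S1 Proof of Proposition 2.1

The residual sum of squares is $t-Q_t$. If comparison $t$ joins two components, then $Q$ and $H$ both increase by one.

Otherwise, let $\hat y$ be the fitted difference and $R$ the effective resistance between the chosen objects, both computed from the earlier comparisons. By the rank-one updating formulas, $h_t=R/(1+R)$ and the residual sum of squares increases by $(y_t-\hat y)^2/(1+R)$. Hence $Q-H$ increases by $(2y_t\hat y-\hat y^2)/(1+R)$. Since
$$
\cosh\Big(\frac{\hat y}{1+R}\Big)\exp\Big\{-\frac{\hat y^2}{2(1+R)}\Big\}\le1,
$$
the process $\exp\{(Q_t-H_t)/2\}$ is a supermartingale. Ville's inequality gives the tail bound.

There are fewer than $n$ comparisons of the first kind, and they leave the number of maximal spanning forests unchanged. By the matrix-tree theorem, a comparison of the second kind multiplies this number by $1+R\ge e^{h_t}$. The number of such forests is at most $\sum_{k\le n}\binom mk\le(em/n)^n$. Therefore $H_t\le n+n\log(em/n)$. ∎

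## S2 Upper bounds in Theorem 3.1

### S2.1 Cautious bets

We use the standard method of averaging betting martingales (see Ramdas et al. 2023). Put $\delta=1/\lceil\log\min(m/n,n)\rceil$, so that $\delta\to0$.

A *bet* is an antisymmetric matrix $b$ with entries in $(-1,1)$. Write $b_t=b_{i_tj_t}$ and $W_t(b)=\prod_{k\le t}(1+b_ky_k)$. For a finite family $\mathcal B$ of bets, let $\overline W_t$ be the average of $W_t(b)$ over $\mathcal B$. Under $H_0$ this is a nonnegative martingale. Call $b$ *cautious* for $\theta$ if every $b_{ij}$ lies between $0$ and $\mu_{ij}$.

**Lemma S2.1.** If $b\in\mathcal B$ is cautious for $\theta$, then at the end of any schedule
$$
(1-\delta)\sum_tb_t^2\le2\log|\mathcal B|+2\log\overline W+2Y/\delta, \tag{3}
$$
where $Y\ge0$ and $\mathbb E_\theta Y\le1$.

*Proof.* By symmetry, suppose $0\le b_t\le\mu_t$. The conditional mean of $(1+b_ty_t)^{-\delta}$ is nonincreasing in $\mu_t$. It is therefore at most
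$$
\tfrac12\{(1+b_t)^{1-\delta}+(1-b_t)^{1-\delta}\}\le1-\tfrac12\delta(1-\delta)b_t^2,
$$
because $\binom{1-\delta}{2k}<0$ for $k\ge1$. Thus $X=W(b)^{-\delta}\exp\{\tfrac12\delta(1-\delta)\sum_tb_t^2\}$ has mean at most one. Take $Y=\log_+X$ and use $W(b)\le|\mathcal B|\overline W$. ∎

Given an integer $J\in[n^{1/3},n^{2/3}]$, put $D=\lceil n/J\rceil$. The *landmarks* of $\theta$ are the multiples of $1/J$ in $[0,1]$ together with the order statistics of ranks $D,2D,\dots$. There are at most $2J+1$ of them. Let $r_i$ be the distance from $\theta_i$ to the nearest landmark. Then
$$
r_i\le1/J,\qquad \#\{j:|\theta_j-\theta_i|<r_i\}<D. \tag{4}
$$
Call a pair *close* if $|\theta_i-\theta_j|<\max(r_i,r_j)$, and *far* otherwise. There are at most $nD$ close pairs, and each has $\mu_{ij}^2\le C/J^2$. Split $S=S_{\rm far}+S_{\rm close}$ accordingly.

**Lemma S2.2.** There are families $\mathcal B_0$ and $\mathcal B_J$, depending on neither $\theta$ nor $\varphi$, with the following properties.

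1. We have $2\log|\mathcal B_0|\le(1+o(1))n\log(m/n)$. For each $\theta$, some cautious $b\in\mathcal B_0$ satisfies $(\sum_tb_t^2)^{1/2}\ge(1-o(1))\sqrt S-C\sqrt n$ on every record.
2. We have $2\log|\mathcal B_J|\le2n\log J+o(n\log n)$. For each $\theta$, some cautious $b\in\mathcal B_J$ satisfies $(\sum_tb_t^2)^{1/2}\ge(1-o(1))\sqrt{S_{\rm far}}-C$ on every record.

*Proof.* Let $\Psi$ consist of the functions $\psi(x)=xg(x)<1$ on $[0,1]$, where $g$ is constant on each of $1/\delta$ equal subintervals and takes values in $\{0,\delta,2\delta,\dots,1/\delta\}$. Then $\log|\Psi|=o(n)$. The function $\varphi(x)/x$ extends to a positive continuous function on $[0,1]$. Hence some $\psi\in\Psi$ satisfies $(1-o(1))\varphi\le\psi\le\varphi$.

A function $\psi$ and intervals $I_1,\dots,I_n\subset[0,1]$ define the bet $b_{ij}=\pm\psi\{\operatorname{dist}(I_i,I_j)\}$, with the plus sign when $I_i$ lies to the right of $I_j$. If $\theta_i\in I_i$ for all $i$ and $\psi$ is as above, this bet is cautious and
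$$
|b_{ij}|\ge(1-o(1))|\mu_{ij}|-C(|I_i|+|I_j|). \tag{5}
$$

For $\mathcal B_0$, let each $I_i$ range over $\lceil\sqrt{m/n}\,\rceil$ equal cells. Part 1 follows from (5) and the triangle inequality in $\ell^2$.

For $\mathcal B_J$, first choose $2J+1$ anchors among the multiples of $1/m$ in $[0,1]$. Then choose for each object an anchor $a$ and one of the intervals
$$
a+[-1/m,1/m],\qquad a\pm[(1+\delta)^k/m,\ (1+\delta)^{k+1}/m],\quad 0\le k\le2\delta^{-1}\log m,
$$
intersected with $[0,1]$. The logarithm of the number of choices is at most
$$
(2J+1)\log(m+1)+n\log(2J+1)+n\log(C\delta^{-1}\log m),
$$
which is $n\log J+o(n\log n)$ by (2).

Taking the rounded landmarks as anchors gives intervals $I_i\ni\theta_i$ with $|I_i|\le\delta r_i+2/m$. A far pair then has $|I_i|+|I_j|\le C\delta|\mu_{ij}|+4/m$. Part 2 follows from (5). ∎

### S2.2 A test based on rematches

Put $L=\log m$ and $J=\lceil\sqrt nL^6\rceil$, so that $D\le2\sqrt n/L^6$ for large $n$. Let $\Lambda$ be the power of two in $[\sqrt n,2\sqrt n)$. A *scale* is a power of two $q\in[2\Lambda,m]$. There are at most $2L$ scales.

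When a pair completes its $q$th comparison, it becomes *active at scale $q$* if, for at least one of its objects, it is among the first $5DL$ pairs containing that object to do so. At most $P=5nDL$ pairs become active at each scale.

For an active pair, divide its comparisons numbered $q+1,\dots,2q$ into $\Lambda$ consecutive blocks of length $\ell=q/\Lambda\ge2$. Orient all comparisons of a pair in the same way. For a comparison in a block, let $u_t$ be the sum of the earlier outcomes in that block, divided by $\ell$. Let $Z_q$ be the running sum of $y_tu_t$ over these comparisons. The *rematch test* rejects if some $Z_q$ ever reaches $n/(8L)$.

**Lemma S2.3.** The rematch test has size $o(1)$. Fix $\varepsilon'>0$. If $S\le3n\log n$ surely, then the probability that $S_{\rm close}\ge\varepsilon'n\log n$ and the test does not reject is $o(1)$.

*Proof. Step 1: some scale carries enough energy.* Suppose $S_{\rm close}\ge\varepsilon'n\log n$. Let $N_{ij}$ count the comparisons of a pair, and put $S_{ij}=N_{ij}\mu_{ij}^2$ and $S_i=\sum_jS_{ij}$. Label each close pair so that $r_i\ge r_j$.

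Close pairs with $N_{ij}<4\Lambda$ carry energy at most $CnD\Lambda/J^2=O(n)$. By (4), those with $S_{ij}\le S_i/(DL)$ carry at most $2S/L\le6n$.

For any other close pair, choose the scale with $2q\le N_{ij}<4q$, and consider the objects $k$ with $N_{ik}\ge q$. Fewer than $D$ of them have $|\theta_k-\theta_i|<r_i$. The rest have $|\mu_{ik}|\ge|\mu_{ij}|$, so $S_{ik}\ge S_{ij}/4>S_i/(4DL)$, and there are fewer than $4DL$ of them. The pair $\{i,j\}$ is therefore active at scale $q$. For large $n$, some scale consequently satisfies
$$
\sum_{\text{active},\ N_{ij}\ge2q}q\mu_{ij}^2\ \ge\ \frac{\varepsilon'n\log n-O(n)}{8L}\ \ge\ \frac nL. \tag{6}
$$

*Step 2: the schedule cannot cancel this energy.* Consider a block with mean $\mu$ in which $a\le\ell$ comparisons are made. Number them $1,\dots,a$ and put $\xi_k=y_k-\mu$. Then
$$
\sum_{k\le a}y_ku_k=\frac{\mu^2a(a-1)}{2\ell}+\sum_{k\le a}\xi_k\Big\{u_k+\mu\Big(1-\frac k\ell\Big)\Big\}-\mu\Big(1-\frac a\ell\Big)\sum_{k\le a}\xi_k. \tag{7}
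$$
We sum each term over the blocks of one scale. We may suppose that the outcomes of each pair are drawn in advance as an independent sequence and revealed in order. Note that $\sum_{\rm active}q\mu_{ij}^2\le S$.

The first terms are nonnegative. Under (6) they sum to at least $n/(4L)$.

The second terms form a martingale. The coefficient of $\xi_k$ equals $\ell^{-1}\sum_{j<k}\xi_j+\mu(1-1/\ell)$. Conditionally on being started, a block thus contributes at most $2+2\ell\mu^2$ to the expected quadratic variation. The total variance is at most $2P\Lambda+6n\log n=O(n^2/L^5)$. By Doob's inequality, with probability $1-O(L^{-2})$ these martingales stay below $n/(16L)$ in absolute value at all scales and times.

The third term vanishes on complete blocks, so it occurs at most once per active pair. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every partial sum of $\xi$ in every block is at most $4\sqrt{\ell L}$ in absolute value. The third terms then total at most
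$$
4\sqrt{\ell L}\sum_{\rm active}|\mu_{ij}|\le4\sqrt{LPS/\Lambda}=O(n/L^{3/2})
$$
in absolute value.

Outside an event of probability $o(1)$, (6) therefore forces $Z_q\ge n/(8L)$. Under $H_0$ only the martingale term remains, which proves the size bound. ∎

### S2.3 Completion of the upper bounds

Let $\gamma=1$ with rematches and $\gamma=2/3$ without them. The test rejects if $\overline W_t\ge2/\alpha$ at some time, for the family specified below. By Ville's inequality this has size at most $\alpha/2$.

All our tests reject at a first crossing. We may therefore stop the schedule as soon as $S\ge(1+\varepsilon)s_\gamma$, which ensures $S\le3n\log n$. On non-rejection, (3) gives
$$
\sum_tb_t^2\le(1+o(1))\,2\log|\mathcal B|+O_p(\log n). \tag{8}
$$

*Case $m/n\le n^\gamma$.* Use $\mathcal B_0$. By Lemma S2.2 and (8), non-rejection implies $S\le(1+o_p(1))s_\gamma$.

*Case $\gamma=2/3$ and $m/n>n^{2/3}$.* Use $\mathcal B_J$ with $J=\lceil n^{1/3}\rceil$. Non-rejection implies $S_{\rm far}\le(1+o_p(1))s_{2/3}$. Each pair occurs at most once, so $S_{\rm close}\le CnD/J^2=O(n)=o(s_{2/3})$.

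*Case $\gamma=1$ and $m/n>n$.* Use $\mathcal B_J$ with $J=\lceil\sqrt nL^6\rceil=n^{1/2+o(1)}$. Also run the rematch test, once $n$ is large enough for its size to be at most $\alpha/2$. Non-rejection implies $S_{\rm far}\le(1+o_p(1))s_1$. By Lemma S2.3, it also implies $S_{\rm close}<\varepsilon s_1/2$ outside an event of probability $o(1)$.

In every case, the probability that $S\ge(1+\varepsilon)s_\gamma$ without rejection tends to zero. ∎

## S3 Proof of Theorem 3.2 and the lower bounds

### S3.1 Construction

Put $T=\min\{m,\lfloor n^2/\log n\rfloor\}$ for parts 1 and 3, and $T=\min\{m,\lfloor n^{5/3}\rfloor\}$ for part 2. In each part, $s_*=n\log(T/n)$ is asymptotic to the claimed energy.

Let $K=\lfloor n^2/T\rfloor$, so that $K\to\infty$ and $K=o(n)$. By leaving fewer than $K$ objects idle, we may assume that $K$ divides $n$. This changes $n$ by a factor $1-o(1)$.

Fix a small $\kappa>0$. Draw $x_1,\dots,x_n$ independently from the density $(2/\kappa)\cos^2(\pi x/\kappa)$ on $[-\kappa/2,\kappa/2]$. Its Fisher information is $I_0=4\pi^2/\kappa^2$. Set $\theta_i=1/2+x_i/\varphi'(0)$. Then $\mu_{ij}=f(\Delta_{ij})$, where $\Delta_{ij}=x_i-x_j$ and
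$$
f(x)=x+O(|x|^3),\qquad f'(x)=1+O(x^2).
$$

The scheduler takes $T$ steps and keeps a history of all its draws and outcomes. Let $\mathcal G_t$ be generated by the history after step $t$. It does not include $x$. At step $t$, define
$$
M_{ij}=\mathbb E(\Delta_{ij}\mid\mathcal G_{t-1}),\qquad V_{ij}=\mathbb E(\Delta_{ij}^2\mid\mathcal G_{t-1}),
$$
and call a pair *eligible* if $|M_{ij}|\le\kappa V_{ij}/4$. The step has three parts.

**(a)** Sort the objects by posterior mean and cut the list into consecutive groups of size $K$. Propose a uniformly random pair from within the groups. Write $\Delta,M,V$ for its values.

**(b)** If the pair is eligible, compare it with probability $\{1-cf(\Delta)\}/2$, where
$$
c=\frac{\mathbb E\{f(\Delta_{ij})\mid\mathcal G_{t-1}\}}{\mathbb E\{f(\Delta_{ij})^2\mid\mathcal G_{t-1}\}}.
$$
Otherwise make no comparison.

**(c)** Choose an object $k$ uniformly, and privately draw a sign $z$ with mean $\kappa x_k$.

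Since $|\Delta|\le\kappa$, the numerator of $c$ is at most $|M|+C\kappa V$ in absolute value, and the denominator is at least $V/2$. Hence $|c|\le C\kappa$ for eligible pairs, and the probability in (b) is well defined. For each fixed $x$, the procedure is a schedule in the sense of Section 2.1. Part (c) is needed only in Section S3.4.

### S3.2 The record is exactly null

Condition on $\mathcal G_{t-1}$, on the proposal, and on the decision to compare. By Bayes' rule, the outcome has mean
$$
\frac{\mathbb E[f(\Delta_{ij})\{1-cf(\Delta_{ij})\}\mid\mathcal G_{t-1}]}{\mathbb E[1-cf(\Delta_{ij})\mid\mathcal G_{t-1}]}=0 .
$$
By the tower property, each outcome is fair given the earlier record and the current pair. Consider the null schedule that draws its next pair, or stops, according to the conditional law of that choice given the earlier record. With fair outcomes it reproduces exactly the law of our record.

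### S3.3 The concealed energy

We use the argument behind the van Trees inequality (Gill and Levit 1995). Let $U_t$ be the gradient in $x$ of the logarithm of the joint density of $x$ and the history through step $t$. The increments of $U_t$ have mean zero given $x$ and the past. A sign with conditional mean $w(x)$ adds $\mathbb E\{\|\nabla w\|^2/(1-w^2)\}$ to $\mathbb E\|U_t\|^2$.

The proposal adds nothing. The decision in (b) and the sign in (c) each add $O(\kappa^2)$. An outcome is drawn with probability at most $(1+C\kappa)/2$, and then adds at most $2(1+C\kappa)$. Hence
$$
\mathbb E\|U_t\|^2\le nI_0+(1+C\kappa)t. \tag{9}
$$

Write $U=U_{t-1}$. The prior density vanishes at its endpoints, so integration by parts gives $\mathbb E\{\Delta_{ij}(U_i-U_j)\mid\mathcal G_{t-1}\}=-2$. Within a group, $\sum_{i<j}(U_i-U_j)^2\le K\sum_iU_i^2$. There are $n(K-1)/2$ possible proposals, and the proposal is independent of $x$ given $\mathcal G_{t-1}$. For every event $A$ determined by $\mathcal G_{t-1}$ and the proposal, Cauchy–Schwarz now gives
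$$
\mathbb E(\Delta^2\mathbf 1_A)\ge\frac{2n(1-1/K)\,\mathbb P(A)^2}{\mathbb E\|U_{t-1}\|^2}. \tag{10}
$$

The posterior means lie in an interval of length $\kappa$, so the widths of the groups sum to at most $\kappa$. Thus
$$
\mathbb E|M|\le\kappa K/n. \tag{11}
$$
Ineligible proposals have $V<4|M|/\kappa$, so they contribute at most $4K/n$ to $\mathbb E\Delta^2$. An eligible proposal has conditional expected energy at least $(1-C\kappa)V/2$. Apply (10) with $\mathbb P(A)=1$, and use (9) and $KT=O(n^2)$:
$$
\mathbb ES\ge(1-C\kappa)\sum_{t=0}^{T-1}\frac{n(1-1/K)}{nI_0+(1+C\kappa)t}-O(n)\ge(1-C\kappa-o(1))s_*. \tag{12}
$$

For concentration, we use the fact that a larger energy would be detectable. Apply Lemma S2.1 and part 1 of Lemma S2.2 with budget $T$, conditionally on $x$. Since $n=o(s_*)$, they give
$$
S\le(1+o(1))\{s_*+2\log_+\overline W+2Y/\delta\}. \tag{13}
$$
The record has a null law, so $\mathbb E\log_+\overline W\le\mathbb E\overline W=1$. Therefore $\mathbb E(S-s_*)_+=o(s_*)$. Together with (12), this yields
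$$
\mathbb E|S-s_*|\le(C\kappa+o(1))s_*. \tag{14}
$$
Letting $\kappa\to0$ sufficiently slowly proves part 1.

### S3.4 Removing rematches

Run the same construction, but make only the first comparison of each pair. The scheduler simulates later comparisons of that pair privately and enters them in its history. The history has the same law as before. Whether a comparison is real is decided before its outcome, so Section S3.2 applies to the shortened record. By (14), it suffices to show for fixed $\kappa$ that the simulated comparisons have expected energy $o(s_*)$.

We use a discrete analogue of Tanaka's local-time argument. Fix a pair $e=\{i,j\}$ and let $M_e(t)=\mathbb E(\Delta_e\mid\mathcal G_t)$. Then $|M_e(t)|$ is a submartingale. Given $\mathcal G_{t-1}$ and the object $k$ chosen in (c), its mean is at least $|M_e(t-1)|$. It is also at least
$$
|\mathbb E\{zM_e(t)\mid\mathcal G_{t-1},k\}|=\kappa\,|\mathbb E(x_k\Delta_e\mid\mathcal G_{t-1})|.
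$$
The last expressions for $k=i$ and $k=j$ sum to at least $\kappa V_e$. Whenever $e$ is eligible, we therefore have
$$
\mathbb E\{|M_e(t)|\mid\mathcal G_{t-1}\}-|M_e(t-1)|\ge\frac{\kappa V_e-2|M_e(t-1)|}{n}\ge\frac{\kappa V_e}{2n}. \tag{15}
$$

The conditional expected energy on $e$ at step $t$ is at most $CV_e/(nK)$ if $e$ is eligible, and is zero otherwise. In both cases it is at most $C/(\kappa K)$ times the left side of (15).

Sum over the steps after the first comparison of $e$. The increments telescope, so the expected simulated energy on $e$ is at most
$$
\frac C{\kappa K}\mathbb E\{|M_e(T)|\mathbf 1(e\text{ is used})\}\le\frac C{\kappa K}\mathbb E\{|\Delta_e|\mathbf 1(e\text{ is used})\}.
$$
At most $T$ pairs are used, and $\mathbb E\sum_{e\text{ used}}\Delta_e^2\le Cs_*$ by (14). By Cauchy–Schwarz and $T\le n^{5/3}$, the total expected simulated energy is at most
$$
\frac{C\sqrt{Ts_*}}{\kappa K}\le\frac{CT^{3/2}\sqrt{s_*}}{\kappa n^2}\le\frac{C\sqrt{ns_*}}{\kappa}=o(s_*).
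$$
Letting $\kappa\to0$ sufficiently slowly proves part 2.

### S3.5 A public rule

For the identity link, take $K=\lceil(\log n)^{1/4}\rceil$ and omit (c). Replace (b) by the rule that the proposed pair is compared exactly when $|M|\le K/n$. This schedule uses only past outcomes and the random proposals.

By (11), each step makes a comparison with probability at least $1-\kappa$. The bound (9) becomes $nI_0+2(1+C\kappa)t$. Applying (10) to the event that a comparison is made gives $\mathbb ES\ge(1-C\kappa-o(1))s_*$ again.

Under the prior, an outcome has conditional mean $M$. Such a sign has Kullback–Leibler divergence at most $M^2$ from a fair sign. By the chain rule, the divergence of the history from its law under $H_0$ is at most $TK^2/n^2=o(1)$. Pinsker's inequality gives the total variation claim.

The variational formula for the divergence gives $\mathbb E\log(1+\overline W)\le\log2+o(1)$. Hence (13) again implies (14), and part 3 follows as $\kappa\to0$ slowly. ∎

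### S3.6 Lower bounds in Theorem 3.1

Under the distributions in parts 1 and 2 of Theorem 3.2, a level-$\alpha$ test rejects with probability at most $\alpha$. Meanwhile $S\ge(1-\varepsilon)s_\gamma$ with probability $1-o(1)$. A supremum is at least an average, so the risk is at least $1-\alpha-o(1)$. Rejecting at random with probability $\alpha$ gives risk at most $1-\alpha$. ∎

## S4 Proofs for the Hodge energy

### S4.1 Upper bound in Theorem 3.3

For $m\le n^3$, apply Proposition 2.1 with $u=n$.

For larger $m$, let $\delta=1/\log n$. Let $\mathcal N$ be the set of score vectors with minimum zero whose consecutive gaps, in sorted order, belong to
$$
\{0\}\cup\{(1+\delta)^k/m^2:0\le k\le6\delta^{-1}\log m\}.
$$
By (2), $\log|\mathcal N|\le\log n!+n\log(C\delta^{-1}\log m)\le(1+o(1))n\log n$.

At any time $t$, choose a least-squares fit $\hat\theta$ with minimum zero on every component. Since $\|B_t\hat\theta\|^2\le m$, Cauchy–Schwarz along a path bounds its range by $\sqrt{nm}\le m$. Round its consecutive gaps down to obtain $\vartheta\in\mathcal N$. Each difference $\hat\theta_i-\hat\theta_j$ changes by at most $\delta|\hat\theta_i-\hat\theta_j|+n/m^2$. Therefore
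$$
2\langle y_{1:t},B_t\vartheta\rangle-\|B_t\vartheta\|^2=Q_t-\|B_t(\hat\theta-\vartheta)\|^2\ge(1-2\delta^2)Q_t-2 .
$$
For fixed $\vartheta$, the exponential of half the left side is a supermartingale under $H_0$. By Ville's inequality and a union bound, with probability at least $1-e^{-n}$ the left side is at most $2\log|\mathcal N|+2n$ for all $t$ and all $\vartheta\in\mathcal N$. Hence $\max_tQ_t\le(2+o(1))n\log n$. ∎

### S4.2 Lower bound in Theorem 3.3

Put $T=\min\{m,\lfloor n^3/\log n\rfloor\}$ and $s_*=n\log(T/n)$, which is asymptotic to $s_2$. Define the ridge quantities
$$
A_t=\mathrm{Id}+B_t^\top B_t,\qquad\tilde\theta_t=A_t^{-1}B_t^\top y_{1:t},\qquad F_t=\tilde\theta_t^\top A_t\tilde\theta_t .
$$
Then $\|\tilde\theta_t\|^2\le F_t\le Q_t$ and $\operatorname{tr}A_t=n+2t$. If the next pair has incidence vector $v$, put $R=v^\top A_t^{-1}v$. The updating formula gives
$$
\mathbb E(F_{t+1}-F_t\mid\text{past})=\frac{R-(v^\top\tilde\theta_t)^2}{1+R}. \tag{16}
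$$

Fix a small $\eta>0$ and put $K=\lceil1/\eta\rceil$. Sort the coordinates of $\tilde\theta_t$ and discard $\lceil\eta n\rceil$ objects at each end. The remaining coordinates are at most $\sqrt{F_t/(\eta n)}$ in absolute value. Cut them into consecutive groups of size $K$, and discard any incomplete group and the $\lceil\eta n/K\rceil$ widest groups. For large $n$, there remain $N\ge(1-4\eta)n$ objects. Every pair within a remaining group satisfies
$$
(v^\top\tilde\theta_t)^2\le\frac{4K^2F_t}{\eta^3n^3}.
$$

Since $A_t$ is positive definite, the average of $v^\top A_tv$ over these pairs is at most $2K\operatorname{tr}A_t/\{N(K-1)\}$. The schedule chooses a pair that minimizes $v^\top A_tv$ among them. By Cauchy–Schwarz,
$$
R\ge\frac4{v^\top A_tv}\ge(1-5\eta)\frac{2n}{n+2t}.
$$

Proposition 2.1 gives $\mathbb E(Q_t-s_*)_+\le2n+2$ for $t\le T$, so $\mathbb EF_t=O(n\log n)$. Summing (16) yields
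$$
\mathbb EQ_T\ge(1-5\eta)\sum_{t<T}\frac{2n}{3n+2t}-O_\eta\Big(\frac{T\log n}{n^2}\Big)\ge(1-5\eta-o(1))s_* .
$$
Thus $\mathbb E|Q_T-s_*|\le(5\eta+o(1))s_*$. Let $\eta\to0$ sufficiently slowly. ∎

### S4.3 Proof of Corollary 3.4

Proposition 2.1 gives the level. Since $m\le n^2$, it also gives $H_t\le(1+o(1))s_1$. Stop the schedule when $S$ first reaches $(1+\varepsilon)s_1$. The martingale in (1) then has variance $O(s_1)$. On the event that this energy is reached, $Q\ge(1+\varepsilon-o_p(1))s_1$, so the test rejects outside an event of probability $o(1)$. ∎
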